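# Estimating the Latent Precision Matrix of High-Dimensional Binary Data beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$ binary features obtained by thresholding a Gaussian vector with $d$ pervasive factors of comparable strength. The error covariance matrix is well conditioned but otherwise unrestricted. Existing guarantees for the tetrachoric matrix control the latent precision matrix, for fixed $d$, only when $p$ is below the square root of the sample size $n$. We construct a residual-based estimator that goes beyond this range. Let $h<1$ bound the communalities, put $\gamma=(2h-1)_+/(1-h)$, and let $n$ and $d$ grow as powers of $p$. If $d^{1+\gamma}\le p^{1/3-\epsilon}$, the sample size needed for consistency in operator norm is $pd^{\gamma}$. If $d^{1+\gamma}\le p^{1/10}$, the minimax rate above that sample size is $(pd^{\gamma}/n)^{1/2}$. Both statements hold up to factors $n^{o(1)}$. In particular, for fixed $d$, binary data attain the Gaussian rate up to such a factor. The lower bound also covers larger $d$. For $h>1/2$ and $d\approx p^{1-h}$, every consistent estimator needs at least $p^{2h-o(1)}$ subjects.

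## 1. Introduction

A probit factor model explains the dependence among binary features through the correlation matrix $\Sigma$ of an unobserved Gaussian vector. The classical estimator inverts each $2\times2$ table and collects the resulting tetrachoric correlations in a matrix $\widetilde\Sigma$ [3, 13]. Shi, Gao, Pan and Wang [15] studied this estimator with a diverging dimension $p$. They proved $\|\widetilde\Sigma-\Sigma\|\to0$ when $p=O(n^\xi)$ with $\xi<1/2$, and derived consistency of the loading space and factor scores. The first question they left open is how much larger $p$ may be.

We address this question for the whole matrix, including its small eigenvalues. These carry the dependence that the strong factors leave unexplained, and they dominate the precision matrix $\Sigma^{-1}$. If the Gaussian vectors were observed, their sample covariance would have relative error of order $(p/n)^{1/2}$ uniformly over all directions. Thresholding breaks the linear equivariance behind this fact. Nonlinear functions of the strong factors then contaminate directions orthogonal to the loadings.

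The closest earlier results do not settle the question. Dirksen, Maly and Rauhut [5] obtained nearly sharp operator-norm bounds for the tetrachoric matrix with zero thresholds. With a fixed number of pervasive factors these bounds are of order $p/\sqrt n$, so they do not control $\Sigma^{-1}$ when $p>\sqrt n$. Fan et al. [8] and Lee and Gu [12] estimate latent precision matrices from discrete data under sparsity or block structure. Recent likelihood theory for discrete factor models [4, 10] concerns the loadings and scores. For continuous data, precision matrices and relative losses under factor models were studied in [6, 7].

This article makes two contributions. The first is an estimator of $\Sigma$ that is accurate in relative operator norm without any sparsity assumption. For fixed $d$ its error is $n^{o(1)}(p/n)^{1/2}$, which extends the range $\xi<1/2$ to $\xi<1$. The second is a lower bound showing that a growing number of factors has a polynomial cost when communalities may exceed $1/2$. The two bounds match when $d$ is at most an explicit power of $p$. The lower bound also shows that the exponent $1/2$ of [15] cannot be improved for $\Sigma^{-1}$ simultaneously for all $d$ and all communality bounds.

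The estimator draws on two familiar ideas. Correlating residuals after fitting subject scores underlies Yen's $Q_3$ diagnostic [19]. Correcting a statistic by its expectation under a fitted model is indirect inference [9]. The influence of heavy-tailed inverse weights on convergence rates is also known from other problems [11].

Section 2 presents the model, the estimator and the theorems. Section 3 discusses what remains open. The proofs are in Appendices A and B.

## 2. Methodology

### 2.1. An Approximate Probit Factor Model

We observe $2n$ independent copies $Y_1,\dots,Y_{2n}$ of a binary vector with coordinates $I(e_j>c_j)$, where
$$e=BZ+\varepsilon,\qquad Z\sim N(0,I_d),\qquad \varepsilon\sim N(0,\Psi).$$
Here $Z$ and $\varepsilon$ are independent, and $\Sigma=BB^\top+\Psi$ has unit diagonal. The parameters $c$, $B$ and $\Psi$ are unknown. The model of [15] has fixed $d$ and diagonal $\Psi$. We allow correlated errors, as in [1].

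Let $\|\cdot\|$ denote the Euclidean or operator norm. Let $\|\cdot\|_F$, $\|\cdot\|_{\rm row}$ and $\|\cdot\|_\infty$ denote the Frobenius norm, the largest Euclidean row norm and the largest absolute entry. Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Put $m=p/d$, and fix $h\in(0,1)$ and $K\ge1$.

**(C1) (Thresholds)** $\|c\|_\infty\le K$.

**(C2) (Factors and errors)** The eigenvalues of $B^\top B/m$ and of $\Psi$ lie in $[1/K,K]$.

**(C3) (Communalities)** Every row $b_j$ of $B$ satisfies $\|b_j\|^2\le h$.

**(C4) (Growth)** As $p\to\infty$, $n=p^{\kappa+o(1)}$ and $d=p^{\alpha+o(1)}$, with $\kappa>0$ and $0\le\alpha<1$.

Let $\mathcal P$ be the class defined by (C1)–(C3). We treat $d$, $h$ and $K$ as known. Define
$$\gamma=\frac{(2h-1)_+}{1-h},\qquad \mathcal D(\widehat\Sigma,\Sigma)=\big\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\big\|.$$
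If $\mathcal D<1$, then $\widehat\Sigma$ is positive definite, every eigenvalue is estimated within a factor $1\pm\mathcal D$, and
$$\|\widehat\Sigma^{-1}-\Sigma^{-1}\|\le K\mathcal D/(1-\mathcal D).\tag{1}$$

### 2.2. A Residual-Based Estimator

**The pilot model.** From the first $n$ subjects, compute the moment estimator $\widetilde c$ of $c$ and the tetrachoric matrix $\widetilde\Sigma$, as in [15]. Let $\widetilde\Pi$ project onto the $d$ leading eigenvectors of $\widetilde\Sigma$. Choose $\widetilde B\in\mathbb R^{p\times d}$ with $\widetilde B\widetilde B^\top=(\widetilde\Sigma-I)\widetilde\Pi$, and put $\widetilde T=\operatorname{diag}(\widetilde\tau)$ with $\widetilde\tau_j^2=1-\|\widetilde b_j\|^2$.

Let $\mathcal R$ be the convex set of correlation matrices with eigenvalues in $[1/K,\,2K/(1-h)]$. Let $\widetilde R$ be a point of $\mathcal R$ closest to $\widetilde T^{-1}(\widetilde\Sigma-\widetilde B\widetilde B^\top)\widetilde T^{-1}$ in the norm $\|\cdot\|_{\rm row}+\sqrt m\|\cdot\|_\infty$. The pilot model generates the responses
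$$I\{\theta_j(Z)+\eta_j>0\},\qquad \theta(z)=\widetilde T^{-1}(\widetilde Bz-\widetilde c),\qquad \eta\sim N(0,\widetilde R).$$
Write $\widetilde E$ for expectation under this model. Let the columns of $V$ be an orthonormal basis for the column space of $\widetilde T^{-1}\widetilde B$. Put $P=VV^\top$ and $Q=I-P$.

**Weights.** Dividing a binary residual by $\phi(\theta_j)$ returns it to the latent scale. The resulting variance is infinite when the communality exceeds $1/2$, so the weight must be capped. We use two caps:
$$s=d^{1+\gamma}\exp\{(\log n)^{3/4}\},\qquad \nu=\frac1{\phi+1/s},\qquad \nu_0=\frac1{\phi+1/\log n}.$$
Put $w=\phi\nu$, $w_0=\phi\nu_0$, $W=\operatorname{diag}\{w(\theta)\}$ and $W_0=\operatorname{diag}\{w_0(\theta)\}$. The part of the factor space lost by capping is measured by
$$\beta(\theta)=\operatorname{tr}\{P(I-W)\}=s^{-1}\sum_jP_{jj}\nu(\theta_j).$$
Let $\chi(\theta)=\chi_0\{\beta(\theta)\}$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,1/4]$ and zero on $[1/2,\infty)$.

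Using $\nu$ in every direction would inflate the total variance, so we reserve it for a small subspace. Let $Q_1$ project onto the eigenvectors of $Q\widetilde E(W_0PW_0)Q$ with eigenvalues above $1/(d\log n)$, the weights being evaluated at $\theta(Z)$. This matrix has trace at most $d$, so $Q_1$ has rank at most $d^2\log n$. Put $Q_0=Q-Q_1$.

**Residuals.** For each remaining subject, let $\widehat\theta_i\in\{\theta(z):z\in\mathbb R^d\}$ solve
$$V^\top\big[\nu(\theta)\circ\{Y_i-\Phi(\theta)\}\big]=0.\tag{2}$$
Appendix A.1 shows that (2) is the stationarity equation of a strictly convex function. Define
$$X_i=\chi(\widehat\theta_i)\big[Q_0\operatorname{diag}\{\nu_0(\widehat\theta_i)\}+Q_1\operatorname{diag}\{\nu(\widehat\theta_i)\}\big]\{Y_i-\Phi(\widehat\theta_i)\},$$
with $X_i=0$ if (2) has no solution.

**The correction.** With all weights evaluated at $\theta(Z)$, put
$$L=V(V^\top WV)^{-1}V^\top,\qquad G=\chi\,(Q_0W_0+Q_1W)(I-LW),\qquad \mathcal L(A)=\widetilde E(GAG^\top).$$
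Regard $\mathcal L$ as a linear map on symmetric matrices satisfying $A=QAQ$. The estimator is
$$\widehat\Delta=\mathcal L^{-1}\Big\{\frac1n\sum_{i>n}X_iX_i^\top-\widetilde E(XX^\top)\Big\},\qquad
\widehat\Sigma=\widetilde\Sigma\widetilde\Pi+(I-\widetilde\Pi)\widetilde T(\widetilde R+\widehat\Delta)\widetilde T(I-\widetilde\Pi).$$
If the pilot model or $\mathcal L^{-1}$ is undefined, set $\widehat\Sigma=I$. The construction uses linear algebra, convex programs, and expectations under a model that can be simulated.

### 2.3. The Convergence Rate

The following theorem is proved in Appendix A.1.

**Theorem 1.** *Assume (C1)–(C4), $\kappa>1$ and $\alpha(1+\gamma)<1/3$. With probability tending to one, uniformly over $\mathcal P$,*
$$\mathcal D(\widehat\Sigma,\Sigma)\le n^{o(1)}\left[\sqrt{\frac{pd^\gamma}{n}}+\min\left\{\sqrt{\frac{d^{3(1+\gamma)}}p},\ \frac{d^{5(1+\gamma)}}{\sqrt n}\right\}\right].$$

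The second term comes from estimating the subject scores. It tends to zero throughout the stated range. It is dominated by the first term when $\alpha(1+\gamma)\le1/10$.

### 2.4. A Lower Bound and Optimality

The factor $d^\gamma$ has no counterpart for Gaussian observations. To see its source, suppose each factor is measured by its own block of features. Among $d$ factors, some subject scores are as large as $(2\log d)^{1/2}$, and their blocks return almost only ones. A contrast that must cancel all the factors inherits the uncertainty of these blocks. Appendix A.2 uses this mechanism to prove a lower bound. Define
$$\omega=\gamma\min\{\alpha,\ (1-\alpha)(1-h)/h\}.$$

**Theorem 2.** *Assume (C4) and $K\ge K_0(h)$, a sufficiently large constant. For every $\epsilon>0$ and all large $p$,*
$$\inf_{\widehat\Omega}\ \sup_{\mathcal P}\ \Pr\left[\|\widehat\Omega-\Sigma^{-1}\|\ge\frac16\min\left\{1,\sqrt{\frac{p^{1+\omega-\epsilon}}n}\right\}\right]\ge\frac18 .$$

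In the range of Theorem 1 we have $\omega=\alpha\gamma$. This is trivial if $\gamma=0$, and otherwise it follows from $\alpha<(1-h)/(3h)<1-h$. Theorems 1 and 2, together with (1), therefore give the main result.

**Theorem 3.** *Assume (C1)–(C4) and $K\ge K_0(h)$, and consider estimation of $\Sigma^{-1}$ in operator norm over $\mathcal P$.*

1. *If $\alpha(1+\gamma)<1/3$, uniformly consistent estimation is possible when $\kappa>1+\alpha\gamma$ and impossible when $\kappa<1+\alpha\gamma$.*
2. *If $\alpha(1+\gamma)\le1/10$ and $\kappa>1+\alpha\gamma$, the minimax rate in probability is $n^{o(1)}(pd^\gamma/n)^{1/2}$.*

*In both cases $\widehat\Sigma^{-1}$ attains the upper bound.*

For $h>1/2$ and $\alpha=1-h$, Theorem 2 rules out consistency when $\kappa<2h$. Hence for every $\xi>1/2$ there are $h<1$ and $d$ for which no estimator of $\Sigma^{-1}$ is uniformly consistent at $p=n^\xi$.

On the other hand, Lemma 3(a) below shows that $\widetilde\Sigma^{-1}$ is consistent whenever $\kappa>2-\alpha$. For $h>1/2$ the required exponent is therefore not monotone in the number of factors. It equals $1$ at $\alpha=0$, is at least $2h$ at $\alpha=1-h$, and tends to $1$ as $\alpha\to1$.

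## 3. Conclusions

With a fixed number of pervasive Gaussian factors, the latent precision matrix can be estimated consistently from $p^{1+\epsilon}$ binary observations, even when the errors have unrestricted well-conditioned dependence. In the range of Theorem 3, a growing number of factors multiplies the required sample size by $d^\gamma$, up to subpolynomial factors.

Several questions remain. We have not matched Theorem 2 when $\alpha(1+\gamma)\ge1/3$. The sharp rate at all polynomial sample sizes is proved only for $\alpha(1+\gamma)\le1/10$. The proofs use Gaussian factors of comparable strength. The tuning constants were chosen for the asymptotic analysis, and we have not examined finite-sample performance.

## Appendix A. Proof of the Main Theoretical Results

Put $\rho=(p/n)^{1/2}$. We write $a\lesssim b$ if $a\le n^{o(1)}b$ uniformly over $\mathcal P$, and $\widetilde O(b)$ for a quantity whose norm is $\lesssim b$. Constants in $O(\cdot)$ depend only on $K$ and $h$.

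An event is *negligible* if its probability is uniformly smaller than every power of $1/n$. Bounds on random quantities are understood to hold outside negligible events. All quantities whose moments we take have polynomially bounded moments of every fixed order, so these events do not affect the moment bounds. Lemmas 1–3 are stated and proved in Appendix B.

We use the matrix Bernstein inequality [17] in the following form. For independent copies $A_i$ of a symmetric $p\times p$ matrix with $\|A\|\le b$,
$$\Big\|n^{-1}\sum_{i=1}^nA_i-EA\Big\|\lesssim(\|EA^2\|/n)^{1/2}+b/n.\tag{3}$$

### Appendix A.1. Proof of Theorem 1

Steps 1 and 2 control the weights and the subject scores. Step 3 expands the residual vector. Steps 4 and 5 compare its second moments under the true and pilot models. Step 6 inverts this comparison.

We condition throughout on a first half-sample for which Lemma 3 holds. The assumptions give $d\le s\lesssim d^{1+\gamma}$ and $s^3\le p^{1-\epsilon}$ for some $\epsilon>0$.

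**Step 1.** With the decomposition of Lemma 3, a new subject has responses $Y_j=I(\theta_j^*+\eta_j>0)$. Here $\theta^*=T^{-1}(B_*Z-c)$, and $\eta\sim N(0,R)$ is independent of $Z$. Put
$$\theta^\circ=\theta(Z),\qquad \delta=\theta^*-\theta^\circ=\delta_0+\Gamma Z,\qquad \Delta=R-\widetilde R.$$
Lemma 3 gives $P_{jj}=O(1/m)$ and
$$\|\delta_0\|+\|\Gamma\|\lesssim\rho,\qquad \max_jE\delta_j^2\lesssim\rho^2/m,\qquad \sum_j\operatorname{cov}^2(\theta_j^\circ,\delta_j)\lesssim\rho^2.\tag{4}$$
The last bound uses $2\operatorname{cov}(\theta^\circ_j,\delta_j)=\tau_j^{-2}-\widetilde\tau_j^{-2}-\operatorname{var}(\delta_j)$. After discarding a negligible set of $Z$, we have $\|\delta\|_\infty\lesssim\rho/\sqrt m$ and $\|\delta\|\lesssim\rho\sqrt d$.

Each $\theta_j^\circ$ is Gaussian, with bounded mean and variance at most $h/(1-h)+\widetilde O(m^{-1/2})$. Hence, for $1\le t\le s$,
$$\Pr\{1/\phi(\theta_j^\circ)>t\}\le t^{-(1-h)/h}e^{O(\sqrt{\log n})}.$$
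Since $\nu\le\min(1/\phi,s)$, integration shows that $\bar\nu=\max_jE\nu(\theta_j^\circ)$ is at most $s^{\gamma/(1+\gamma)}e^{O(\sqrt{\log n})}$. By the choice of $s$,
$$\bar\nu\lesssim d^\gamma,\qquad E\beta(\theta^\circ)\le d\bar\nu/s\to0.\tag{5}$$

For $k\le3$ we have $|\phi^{(k)}|\lesssim\phi+1/s$ on the whole line. Thus $|\nu^{(k)}|\lesssim\nu$, and similarly $|\nu_0^{(k)}|\lesssim\nu_0\le\nu$. In particular, a polynomially small change of argument changes $\nu$ by a factor $1+o(1)$.

**Step 2.** Fix $Z$. All bounds in Steps 2 and 3 hold uniformly under the laws $E_{\vartheta,R'}$ of Lemma 2, with $\vartheta$ on the segment $[\theta^\circ,\theta^*]$ and $R'\in\mathcal R$. Weights without an argument are evaluated at $\theta^\circ$. Put $U=Y-\Phi(\theta^\circ)$. Since $\Phi(1-\Phi)=O(\phi)$,
$$\nu_j|EU_j|\lesssim|\delta_j|,\qquad \nu_jE|U_j|\lesssim1,\qquad \nu_j^2EU_j^2\lesssim\nu_j.\tag{6}$$

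Let $F(z)$ be the left side of (2) at $\theta^\circ+Vz$. Apply Lemma 1 to each coordinate of $F(0)=V^\top(\nu\circ U)$. This gives
$$\|F(0)\|^2\lesssim\sum_jP_{jj}\nu_j+ds^2/m+\|\delta\|^2\lesssim s\{1+\beta(\theta^\circ)\}.\tag{7}$$
Since $\beta\le d$, we always have $\|F(0)\|\lesssim\sqrt m\,p^{-\epsilon/2}$.

The Mills ratio bounds give
$$\frac{d}{dx}\{\nu(x)\Phi(x)\}=\phi\nu^2\{\phi+1/s+x\Phi\}\ge\frac{c_0\,w(x)}{1+x^2}$$
for an absolute constant $c_0>0$. By symmetry, the same bound holds for the derivative of $\nu(\Phi-1)$. Hence $-F$ is the gradient of a strictly convex function. Since $w(x)=o(1)$ uniformly for $|x|>\log n$, its Hessian is at least
$$c_0(1+\log^2n)^{-1}\{1-\beta(\theta^\circ+Vz)-o(1)\}I.$$

Suppose $\beta\le2/3$ at a point $z_0$. Then $\beta\le3/4$ on the ball of radius $r_0=\sqrt m\,p^{-\epsilon/4}$ around $z_0$, because $\|Vz\|_\infty=O(\|z\|/\sqrt m)$. Convexity then gives
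$$\|F(z)-F(z_0)\|\gtrsim\min(\|z-z_0\|,r_0)\quad\text{for all }z.$$

If a solution $\widehat\theta=\theta^\circ+V\widehat z$ has $\chi(\widehat\theta)>0$, take $z_0=\widehat z$ and $z=0$. We obtain $\|\widehat z\|<r_0$, and therefore $\beta(\theta^\circ)\le2/3$. Thus $X=0$ and $G=0$ when $\beta(\theta^\circ)>2/3$. For such $Z$, all auxiliary vectors below are set to zero.

If $\beta(\theta^\circ)\le2/3$, strong convexity and (7) place a minimizer inside the ball around zero. With $v=V\widehat z$,
$$\|v\|=\|\widehat z\|\lesssim\sqrt s,\qquad \|v\|_\infty\lesssim\sqrt{s/m},\qquad \|L\|\le3.\tag{8}$$

**Step 3.** Fix a unit vector $u=Qu$. Define
$$y=L(W_0Q_0+WQ_1)u,\qquad g_j(x)=(Q_0u)_j\nu_0(x)+\{(Q_1u)_j-y_j\}\nu(x).$$
Let $g$, $\dot g$ and $\ddot g$ collect the values and derivatives at $\theta^\circ_j$. Put
$$a=\chi(\theta^\circ)g,\qquad \bar u_j=|(Q_0u)_j|+|(Q_1u)_j|+|y_j|.$$
Then $\|\bar u\|=O(1)$, and $|g_j^{(k)}|\lesssim\bar u_j\nu$ for $k\le3$. The definitions also give
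$$P(\phi\circ g)=0,\qquad \phi\circ a=G^\top u.\tag{9}$$

Since $y$ lies in the range of $P$, equation (2) yields $u^\top X=\chi(\widehat\theta)H$, where
$$H=\sum_j\big\{g_j(\theta_j^\circ+v_j)U_j+k_j(v_j)\big\},\qquad k_j(t)=g_j(\theta^\circ_j+t)\{\Phi(\theta_j^\circ)-\Phi(\theta_j^\circ+t)\}.$$
On the range in (8), the second and third derivatives of $k_j$ are $\widetilde O(\bar u_j)$. By (9), the linear term $\sum_j\dot k_j(0)v_j$ vanishes.

*Step 3.1.* Put $t_j=\bar u_j(1+\nu_j|U_j|)$ and $A_1=V^\top(\dot g\circ U)$. Taylor's formula and (8) give
$$|H-g^\top U|\lesssim\sqrt s\,\|A_1\|+s\,\|V^\top\operatorname{diag}(t)V\|_F.$$
For any vector $x$, Schur's inequality gives
$$\|V^\top\operatorname{diag}(x)V\|_F^2=x^\top(P\circ P)x=O(\|x\|^2/m).\tag{10}$$
Separating means and variances, we find from (6), (10) and Lemma 1 that
$$E\|A_1\|^2\lesssim s/m,\qquad E\|V^\top\operatorname{diag}(t)V\|_F^2\lesssim1/m+s/m^2,\qquad E(g^\top U)^2\lesssim s.$$
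On the ball in (8), the function $z\mapsto\chi(\theta^\circ+Vz)$ has gradient $\widetilde O(m^{-1/2})$ and Hessian $\widetilde O(m^{-1})$. Therefore
$$E\{(u^\top X-a^\top U)^2\mid Z\}\lesssim s^2/m.\tag{11}$$

*Step 3.2.* We also need the next order. Put $z_1=(V^\top WV)^{-1}F(0)$, which is linear in $U$ and satisfies $\|z_1\|\lesssim\sqrt s$. By (6), (10) and the last assertion of Lemma 1,
$$|g^\top U|\lesssim s,\qquad \|A_1\|\lesssim\frac s{\sqrt m},\qquad \|V^\top\operatorname{diag}(\dot\nu\circ U)V\|\lesssim\frac{s^{3/2}}{\sqrt m},\qquad \|V^\top\operatorname{diag}(\ddot g\circ U)V\|\lesssim\frac sm.$$
Expanding $F(\widehat z)=0$ gives
$$V^\top WV\widehat z=F(0)+V^\top\operatorname{diag}(\dot\nu\circ U)V\widehat z+\widetilde O(s\|v\|_\infty\|v\|).$$
Hence $\|\widehat z-z_1\|\lesssim s^2/\sqrt m$.

Let $A_2=V^\top\operatorname{diag}\{\ddot k_j(0)\}V/2$. It does not depend on $U$, and $\|A_2\|_F\lesssim m^{-1/2}$ by (10). The third-order remainder of $H$ is $\widetilde O(s\|v\|_\infty^2\|v\|)=\widetilde O(s^{5/2}/m)$. It follows that
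$$H=g^\top U+A_1^\top z_1+z_1^\top A_2z_1+\widetilde O(s^3/m).$$
Likewise $\chi(\widehat\theta)=\chi(\theta^\circ)+b^\top z_1+\widetilde O(s^2/m)$, where $b$ does not depend on $U$ and $\|b\|\lesssim m^{-1/2}$. Define
$$q=\chi(\theta^\circ)(A_1^\top z_1+z_1^\top A_2z_1)+(b^\top z_1)(g^\top U).$$
Then $|q|\lesssim s^{3/2}/\sqrt m$. Multiplying the expansions and using $s^2\le m$, we obtain
$$(u^\top X)^2=(a^\top U)^2+2(a^\top U)q+\widetilde O(s^4/m).\tag{12}$$

After diagonalizing $A_2$, we can write $(a^\top U)q$ as a sum of products of three linear forms in $U$. Each coordinate of $z_1$ in an orthonormal basis has coefficient norm $\widetilde O(s)$. The coefficient norms of the coordinates of $A_1$ sum to $\widetilde O(s\sqrt{d/m})$. The absolute eigenvalues of $A_2$ sum to $\widetilde O(\sqrt{d/m})$. Therefore the products of the three coefficient norms sum to
$$\widetilde O(s^3\sqrt{d/m})=\widetilde O(s^4/\sqrt p).\tag{13}$$

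**Step 4.** We now average over $Z$ and prove
$$E(a^\top U)^2-\widetilde E(a^\top U)^2=u^\top\mathcal L(\Delta)u+\widetilde O(d^{\gamma/2}\rho).\tag{14}$$

Since $PQ_1=0$, we have $\|y\|\le3\|PW_0Q_0u\|+3\|(I-W)Q_1u\|$. The definition of $Q_0$, the identity $1-w=\nu/s$ and (5) give
$$E\|y\|^2+E\|(I-W)Q_1u\|^2=o(1/d).\tag{15}$$
Using $\nu\le s$ for the contribution of $y$, we deduce
$$E\sum_j\bar u_j^2\nu_j\lesssim d^\gamma,\qquad E\|a\|^2/\sqrt m\lesssim sd^\gamma/\sqrt m\lesssim d^{\gamma/2}.\tag{16}$$

Let $S$ be the covariance function of Lemma 2. Given $Z$, the left side of (14) is the sum of
$$J_1=a^\top\{S(\theta^\circ,R)-S(\theta^\circ,\widetilde R)\}a,\qquad J_2=a^\top\{S(\theta^*,R)-S(\theta^\circ,R)\}a,$$
and $J_3=[a^\top\{\Phi(\theta^*)-\Phi(\theta^\circ)\}]^2$. Lemma 2(b) and (16) give $E|J_2|\lesssim d^{\gamma/2}\rho$.

*Step 4.1.* Let $\phi_2(\cdot,\cdot;t)$ be the standard bivariate normal density with correlation $t$. By (9) and Lemma 2(b),
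$$J_1-u^\top G\Delta G^\top u=\sum_{j\ne k}a_ja_k\int_{\widetilde r_{jk}}^{r_{jk}}\{\phi_2(\theta_j^\circ,\theta_k^\circ;t)-\phi_j\phi_k\}\,dt.$$
For $|t|\le1/2$, the ratio $\phi_2(x,x';t)/\{\phi(x)\phi(x')\}$ equals $\exp\{O(|t|(1+x^2+x'^2))\}$. Also
$$w(x)\le\min\{1,s\phi(x)\}\le\{s\phi(x)\}^{1/\log n}\le\exp\{1-x^2/(2\log n)\}.$$
Hence, uniformly in $x$ and $x'$,
$$\nu(x)\nu(x')|\phi_2(x,x';t)-\phi(x)\phi(x')|\lesssim|t|\qquad\text{for }|t|\le\log^{-2}n.$$

Consider first the pairs with both correlations in this range. By Cauchy–Schwarz on row sums, they contribute at most
$$\widetilde O(1)\sum_{j,k}\bar u_j\bar u_k(|r_{jk}|+|\widetilde r_{jk}|)|\Delta_{jk}|\lesssim\|\Delta\|_{\rm row}\lesssim\rho.$$
Each row contains $O(\log^4n)$ other pairs, and $\phi_2$ is bounded on them. They contribute $\widetilde O(\|a\|^2\|\Delta\|_\infty)$, which has mean $\widetilde O(d^{\gamma/2}\rho)$ by (16).

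*Step 4.2.* We show that $EJ_3\lesssim\rho^2$. By Taylor's formula, the quantity squared in $J_3$ equals
$$\chi(\theta^\circ)\big[(W_0Q_0u)^\top\delta+(Q_1u)^\top\delta-\{(I-W)Q_1u+Wy\}^\top\delta\big]+\widetilde O(\|\delta\|_\infty\|\delta\|).$$
The remainder is $\widetilde O(\rho)$. The second and third terms have second moments $\widetilde O(\rho^2)$, by (4), (15) and $\|\delta\|^2\lesssim d\rho^2$.

For the first term, Gaussian integration by parts gives
$$E\{w_0(\theta_j^\circ)\delta_j\}=\delta_{0j}Ew_0(\theta_j^\circ)+\operatorname{cov}(\theta_j^\circ,\delta_j)E\dot w_0(\theta_j^\circ).$$
Its mean is therefore $\widetilde O(\rho)$ by (4). Its gradient in $Z$ is
$$\Gamma^\top W_0Q_0u+\widetilde B^\top\widetilde T^{-1}(Q_0u\circ\dot w_0\circ\delta),$$
whose mean squared norm is $\widetilde O(\rho^2+m\cdot\rho^2/m)$. The Gaussian Poincaré inequality bounds its variance by $\widetilde O(\rho^2)$. This proves (14).

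Combining the bound on $J_3$ with (16) and Lemma 1 also gives
$$E(a^\top U)^2+\widetilde E(a^\top U)^2\lesssim d^\gamma.\tag{17}$$

**Step 5.** Put $f=(u^\top X)^2-(a^\top U)^2$. We bound $Ef-\widetilde Ef$ in two ways. First, (11), (17) and Cauchy–Schwarz give
$$E|f|+\widetilde E|f|\lesssim d^{\gamma/2}s/\sqrt m+s^2/m\lesssim\sqrt{s^3/p}.$$

Second, fix $Z$ and move the parameters from $(\theta^\circ,\widetilde R)$ to $(\theta^\circ,R)$, and then to $(\theta^*,R)$. The terms of (12) change as follows.

- By Lemma 2(a) and $\|\Delta\|_F+\|\delta\|\lesssim\rho\sqrt p$, the mean of the remainder changes by $\widetilde O(s^4\rho\sqrt p/m)$.
- By Lemma 2(c) and (13), the first move changes the mean of the cubic term by $\widetilde O(s^4\rho/\sqrt p)$.
- By Lemma 2(a), the second move changes that mean by $\widetilde O(s^{5/2}m^{-1/2}\rho\sqrt d)$.

Each quantity is $\widetilde O(s^5\rho/\sqrt p)=\widetilde O(s^5/\sqrt n)$. All bounds are uniform in $u$, so
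$$\big\|E(XX^\top)-\widetilde E(XX^\top)-\mathcal L(\Delta)\big\|\lesssim r_n,\qquad r_n=d^{\gamma/2}\rho+\min\{\sqrt{s^3/p},\ s^5/\sqrt n\}.\tag{18}$$

**Step 6.** We first bound the sampling error. Clearly $\|Q_0X\|^2\le p\log^2n$. By (8), the weighted residual in (2) at $\widehat\theta$ differs from $\nu\circ U$ by $\widetilde O(s^{3/2})$.

The $j$th column of $PW_0Q=PW_0-PW_0P$ has norm at most $2P_{jj}^{1/2}$. Hence $(Q_1)_{jj}\lesssim d/m$. Apply Lemma 1 to an orthonormal basis of the range of $Q_1$ to obtain
$$\|Q_1(\nu\circ U)\|^2\lesssim d^2(s+s^2d/m)+\|\delta\|^2\lesssim s^3.$$
Thus $\|X\|^2\lesssim p$. Moreover, $\|EXX^\top\|\lesssim d^\gamma$ by (11) and (17). After truncation on a negligible event, (3) gives
$$\Big\|n^{-1}\sum_{i>n}X_iX_i^\top-EXX^\top\Big\|\lesssim d^{\gamma/2}\rho.\tag{19}$$

Next, $G=QGQ$, so $\mathcal L(\Delta)=\mathcal L(Q\Delta Q)$. When $\chi(\theta^\circ)=1$,
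$$u-G^\top u=(I-W_0)Q_0u+(I-W)Q_1u+Wy.$$
We have $\|G\|=O(1)$, $\max_jE\{1-w_0(\theta_j^\circ)\}\to0$, and $\Pr\{\chi(\theta^\circ)<1\}\to0$ by (5). Together with (15), these give $\zeta^2=\sup_uE\|u-G^\top u\|^2\to0$. For symmetric $A=QAQ$, Cauchy–Schwarz yields $\|\mathcal L(A)-A\|\le(2\zeta+\zeta^2)\|A\|$. Hence $\mathcal L^{-1}$ exists and has norm at most $2$ for large $p$. By (18) and (19),
$$\|\widehat\Delta-Q\Delta Q\|\lesssim r_n.$$

Finally, $Q\widetilde T(I-\widetilde\Pi)=\widetilde T(I-\widetilde\Pi)$. By Lemma 3, the second summand of $\widehat\Sigma$ therefore equals
$$(I-\widetilde\Pi)\widetilde TR\widetilde T(I-\widetilde\Pi)+\widetilde O(r_n)=\Sigma(I-\Pi)+\widetilde O(r_n).$$
The matrix $\widetilde\Sigma\widetilde\Pi-\Sigma\Pi$ has norm $\widetilde O(\sqrt m\rho)$. Its compression to the range of $I-\Pi$ has norm $O(m\|\widetilde\Pi-\Pi\|^2)=\widetilde O(\rho^2)$. The matrix $\Sigma^{-1/2}$ is $O(m^{-1/2})$ on the range of $\Pi$ and $O(1)$ on its complement. Combining the four blocks gives $\mathcal D(\widehat\Sigma,\Sigma)\lesssim r_n$. ∎

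### Appendix A.2. Proof of Theorem 2

We construct a hypercube of models, bound the information in a more informative experiment, and apply Assouad's lemma.

**Step 1.** Put $c=0$, $\tau^2=1-h$ and $k=\lfloor p/\{2(d+1)\}\rfloor$. Form disjoint blocks $\mathcal G_0,\dots,\mathcal G_d$ of $k$ features each. Let the remaining $p'\ge p/2$ latent coordinates be $g\sim N(0,I_{p'})$. For $0<t\le1$ and $v\in\{\pm p'^{-1/2}\}^{p'}$, set
$$e_j=\sqrt hZ_l+\tau\eta_j\qquad(j\in\mathcal G_l,\ l\ge1),$$
$$e_j=\sqrt{h/d}\sum_{l=1}^dZ_l+\frac{t\,v^\top g}{\sqrt k}+(\tau^2-t^2/k)^{1/2}\eta_j\qquad(j\in\mathcal G_0).$$
Here all coordinates of $Z$, $g$ and $\eta$ are independent standard normal variables.

Then $B^\top B=hk(I+\mathbf 1\mathbf 1^\top/d)$, and the eigenvalues of $\Psi$ lie in $[\tau^2/6,3]$ for large $p$. All these models belong to $\mathcal P$ if $K\ge K_0(h)$.

Let $u_l$ be the normalized indicator of $\mathcal G_l$. Let $\Sigma_0$ be the conditional covariance of the blocks given $g$, which does not depend on $v$. The off-diagonal block of $\Sigma^{-1}$ is $-t\Sigma_0^{-1}u_0v^\top$. The vector $y=u_0-d^{-1/2}\sum_{l\ge1}u_l$ is orthogonal to the loadings, so
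$$u_0^\top\Sigma_0^{-1}u_0\ge(u_0^\top y)^2/(y^\top\Sigma_0y)\ge1/2.\tag{20}$$

**Step 2.** Give the statistician $g$, the responses in $\mathcal G_1,\dots,\mathcal G_d$, and the variable
$$\sqrt{h/d}\sum_lZ_l+\mu/\sqrt k,\qquad \mu=t\,v^\top g.$$
The original observation can be generated from these without knowing $v$. Given $g$, this is a location family in $\mu$. Call its Fisher information $J$. We claim that $J\le p^{-\omega+o(1)}$.

Given the responses, the $Z_l$ are independent. Let $I_l$ be the location Fisher information of the posterior density of $Z_l$. Stam's inequality [16] states that the location information of their sum is at most $\sum_l\pi_l^2I_l$ whenever $\sum_l\pi_l=1$. The weights may depend on the responses, so
$$J\le\frac d{hk}E\sum_l\pi_l^2I_l.\tag{21}$$

Put $x_l=\sqrt hZ_l/\tau$, and let $N_l$ count the zeros in $\mathcal G_l$. The function $\ell=-(\log\Phi)''$ satisfies $0<\ell<1$ and $\ell(x)=O\{(1+x^2)\Phi(-x)\}$. Differentiating the log posterior twice gives
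$$I_l=1+\frac h{\tau^2}E\{N_l\ell(-x_l)+(k-N_l)\ell(x_l)\mid N_l\}.$$
In particular $I_l=O(k)$. Equal weights give $J=O(1)$, which proves the claim when $\omega=0$.

If $\omega>0$, fix $0<b<\omega/\gamma$ and choose $x_0$ with $\Pr(x_l>x_0)=p^{-b}$. Then $\Phi(-x_0)=p^{-bh/(1-h)+o(1)}$. Put
$$N_*=2k\Phi(-x_0),\qquad \mathcal E_l=\{N_l\le N_*\}.$$
Markov's inequality gives $\Pr(\mathcal E_l)\ge p^{-b}/2$.

Given $Z_l$, the count $N_l$ is binomial with mean $M_l=k\Phi(-x_l)$. If $M_l>2N_*+\log^2p$, Chernoff's bound gives $\Pr(\mathcal E_l\mid Z_l)\le e^{-M_l/8}$, which is negligible. The event $|x_l|>\log p$ is also negligible. Hence
$$E(I_l\mid\mathcal E_l)\le O(1)\,E\{1+N_*+(1+x_l^2)M_l\mid\mathcal E_l\}\lesssim1+N_*.$$

Let $N$ count the events $\mathcal E_l$ that occur, and put weight $1/N$ on each of those blocks. The event $N=0$ is negligible because $b<\alpha$, and equal weights may be used there. Since $N$ is binomial, $E(N^{-1};N\ge1)\le2/\{d\Pr(\mathcal E_1)\}$. Independence of the blocks and (21) now give
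$$J\lesssim p^b(1+N_*)/k\lesssim p^b\{p^{\alpha-1}+p^{-bh/(1-h)}\}\lesssim p^{-b\gamma}.$$
Letting $b$ increase to $\omega/\gamma$ proves the claim.

**Step 3.** Take $t=\min\{1,(p^{1+\omega-\epsilon}/n)^{1/2}\}$. The squared Hellinger distance between locations $\mu$ and $\mu'$ is at most $J(\mu-\mu')^2/4$. Changing one sign of $v$ therefore changes the law of all $2n$ observations by squared Hellinger distance at most $2nJt^2/p'=o(1)$.

Neighbouring laws thus have total variation distance at most $1/2$. By Assouad's lemma [18], any estimator of the signs makes at least $p'/4$ errors in expectation under some $v$. Under that $v$, it makes at least $p'/8$ errors with probability at least $1/8$.

Apply this to the signs of the last $p'$ coordinates of $-u_0^\top\widehat\Omega$. By (20), each sign error is a coordinate error of at least $t/(2\sqrt{p'})$. Hence $\|\widehat\Omega-\Sigma^{-1}\|\ge t/(2\sqrt8)\ge t/6$ with probability at least $1/8$. ∎

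## Appendix B. Verification Details

### Appendix B.1. Functions of Correlated Gaussian Variables

**Lemma 1.** *Let $\eta\sim N(0,R)$, where $R$ is a correlation matrix with $\|R\|\le q$. Let $f_j=f_j(\eta_j)$ be bounded. Then $\operatorname{var}(\sum_jf_j)\le q\sum_j\operatorname{var}(f_j)$. If $q=O(1)$, then outside a negligible event*
$$\Big|\sum_j(f_j-Ef_j)\Big|\lesssim\Big\{\sum_j\operatorname{var}(f_j)\Big\}^{1/2}+\max_j\sup|f_j|.$$
*If also $|f_j|\le1$, then $\|\sum_jx_j(f_j-Ef_j)\|\lesssim(\sum_j\|x_j\|^2)^{1/2}$ for fixed vectors $x_j$ of dimension at most $p^2$.*

*Proof.* Theorem 1 of [2] states that $R\preceq qI$ implies
$$E\prod_jF_j(\eta_j)\le\prod_j\{EF_j(\eta_j)^q\}^{1/q}$$
for nonnegative $F_j$. Take $F_j=\exp\{t(f_j-Ef_j)\}$. Comparing the terms of order $t^2$ gives the variance bound. The usual Bernstein argument gives the tail bound. The last assertion follows coordinate by coordinate. ∎

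Let $E_{\vartheta,R}$ denote expectation when $Y_j=I(\vartheta_j+\eta_j>0)$ and $\eta\sim N(0,R)$. Let $S(\vartheta,R)$ be the covariance matrix of $Y$. Write $\nabla_jF$ for the change in $F(Y)$ when $Y_j$ is switched from $0$ to $1$.

**Lemma 2.** *Let $R,R'\in\mathcal R$.*

*(a) For any function $F$ of $Y$,*
$$|E_{\vartheta,R}F-E_{\vartheta',R'}F|\le O(\|\vartheta-\vartheta'\|+\|R-R'\|_F)\sup(EF^2)^{1/2},$$
*where the supremum is over the segment joining the two parameters.*

*(b) For $j\ne k$, $S_{jk}=\int_0^{r_{jk}}\phi_2(\vartheta_j,\vartheta_k;t)\,dt$. Moreover, $\|S(\vartheta,R)-S(\vartheta',R)\|=O(\|\vartheta-\vartheta'\|_\infty)$.*

*(c) If $U=Y-\Phi(\vartheta)$ and $F=(x^\top U)(y^\top U)(z^\top U)$, then*
$$|E_{\vartheta,R}F-E_{\vartheta,R'}F|=O(\|R-R'\|_{\rm row}\|x\|\|y\|\|z\|).$$

*Proof.* Along the segment, the score of the Gaussian vector $\vartheta+\eta$ has standard deviation $O(\|\vartheta-\vartheta'\|+\|R-R'\|_F)$. Cauchy–Schwarz gives (a).

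Plackett's identity [14], applied to orthant probabilities, states that
$$\frac{\partial EF}{\partial r_{jk}}=\phi_2(\vartheta_j,\vartheta_k;r_{jk})\,E(\nabla_j\nabla_kF\mid\eta_j=-\vartheta_j,\ \eta_k=-\vartheta_k).\tag{22}$$
This gives the formula in (b). Since $|r_{jk}|\le1-1/K$, the gradient in $\vartheta$ of $S_{jk}-r_{jk}\phi(\vartheta_j)\phi(\vartheta_k)$ is $O(r_{jk}^2)$. The bound in (b) follows from $\|R\|=O(1)$, from $\sum_kr_{jk}^2=O(1)$, and from the Lipschitz continuity of the diagonal entries.

For (c), $\nabla_j\nabla_kF$ is a sum, over the six orderings of $x,y,z$, of terms
$$x_jy_k\Big\{\sum_{l\ne j,k}z_lU_l+O(|z_j|+|z_k|)\Big\}.$$
Under the conditioning in (22), $\eta_l$ has mean $r_{lj}\mu_1+r_{lk}\mu_2$. Here $\mu_1,\mu_2=O(|\vartheta_j|+|\vartheta_k|)$ do not depend on $l$. Its variance is $1-O(r_{lj}^2+r_{lk}^2)$ and is at least $1/K$. The conditional mean of $U_l$ is therefore
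$$\phi(\vartheta_l)(r_{lj}\mu_1+r_{lk}\mu_2)+O\{(1+\vartheta_j^2+\vartheta_k^2)(r_{lj}^2+r_{lk}^2)\}.$$
Put $\bar z=|z|+|R\{\phi(\vartheta)\circ z\}|+(R\circ R)|z|$, so that $\|\bar z\|=O(\|z\|)$. The density in (22) absorbs the polynomial factors in $\vartheta_j$ and $\vartheta_k$. With $A=R-R'$, each ordering thus contributes to the derivative along the segment at most
$$O(1)\sum_{j,k}|A_{jk}||x_j||y_k|(\bar z_j+\bar z_k)=O(\|A\|_{\rm row}\|x\|\|y\|\|z\|),$$
where $\bar z$ is evaluated at the current point of the segment. Integration proves (c). ∎

### Appendix B.2. The Pilot Estimator

Let $\Pi$ project onto the $d$ leading eigenvectors of $\Sigma$. Part (a) below is the analogue, for unknown thresholds, of the bound in [5].

**Lemma 3.** *Assume (C1)–(C4) and $\kappa>1$. The following hold with probability tending to one, uniformly over $\mathcal P$.*

*(a) $\|\widetilde\Sigma-\Sigma\|\lesssim\sqrt m\rho$.*

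*(b) Suppose also $\alpha<1/3$. Then $\Sigma=B_*B_*^\top+TRT$, where $TRT=\Pi+\Sigma(I-\Pi)$, $R\in\mathcal R$, $T=\operatorname{diag}(\tau)$ and $\tau_j^2\ge1-h-O(m^{-1/2})$. For a suitable rotation of $B_*$,*
$$\|\widetilde B-B_*\|+\|\widetilde\tau-\tau\|+\|\widetilde c-c\|+\|\widetilde R-R\|_{\rm row}\lesssim\rho,$$
$$\|\widetilde B-B_*\|_{\rm row}+\|\widetilde\tau-\tau\|_\infty+\|\widetilde c-c\|_\infty+\|\widetilde R-R\|_\infty+\|\widetilde\Pi-\Pi\|\lesssim\rho/\sqrt m.$$

*Proof.* **Step 1.** Put $D=\widetilde\Sigma-\Sigma$ and $\bar Y=Y-EY$. The parameters of each $2\times2$ table lie in a fixed compact set, since $|c_j|\le K$ and $|\sigma_{jk}|\le1-1/K$. Hoeffding's inequality and a Taylor expansion of $\operatorname{cov}(Y_j,Y_k)=\int_0^{\sigma_{jk}}\phi_2(c_j,c_k;t)\,dt$ give
$$\|\widetilde c-c\|_\infty+\|D\|_\infty\lesssim n^{-1/2},\qquad \Big\|D-n^{-1}\sum_{i\le n}\psi(Y_i)\Big\|_\infty\lesssim n^{-1}.$$
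Here $\psi_{jj}=0$, and for $j\ne k$,
$$\psi_{jk}=\frac{\bar Y_j\bar Y_k-E\bar Y_j\bar Y_k+t_{jk}\bar Y_j+t_{kj}\bar Y_k}{\phi_2(c_j,c_k;\sigma_{jk})},\qquad |t_{jk}|+|E\bar Y_j\bar Y_k|=O(|\sigma_{jk}|).$$
We have $\|\Sigma\|=O(m)$ and $\|\Sigma\|_{\rm row}=O(\sqrt m)$. Lemma 1 therefore gives, for every $x$ and $k$,
$$E\Big(\sum_jx_j\psi_{jk}\Big)^2=O(m\|x\|^2).\tag{23}$$
Thus $\|E\psi^2\|=O(mp)$ and $\|\psi\|=O(p)$, and (3) proves (a).

We also need
$$E(x^\top\psi x)^2=O(m^2\|x\|^4).\tag{24}$$
To prove it, write $e=e'+(2K)^{-1/2}\eta$ with independent Gaussian summands and $\eta\sim N(0,I)$. Apply the Efron–Stein inequality given $e'$, and the Gaussian Poincaré inequality to $E(F\mid e')$. For any $F(Y)$ this yields
$$\operatorname{var}(F)\le O(m)\sum_jE(\nabla_jF)^2.$$
For $F=x^\top\psi x$, the argument for (23) gives $E(\nabla_jF)^2=O(mx_j^2\|x\|^2)$. This proves (24).

**Step 2.** Put $M=(\Sigma-I)\Pi=B_*B_*^\top$. By Weyl's inequalities, the $d$ leading eigenvalues of $\Sigma$ are of order $m$, and the eigenvalues of $\Sigma-M$ lie in $[1/K,K]$.

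The identity $(I-\Pi)BB^\top\Pi=-(I-\Pi)\Psi\Pi$ implies $\|(I-\Pi)B\|=O(m^{-1/2})$, because the $d$ singular values of $B^\top\Pi$ are of order $\sqrt m$. Also $\Pi_{jj}=O(1/m)$. Hence
$$M_{jj}\le(\Pi BB^\top\Pi)_{jj}+(\Pi\Psi\Pi)_{jj}\le h+O(m^{-1/2}).$$
This gives the decomposition in (b).

**Step 3.** Put $\widetilde M=\widetilde B\widetilde B^\top$. The Davis–Kahan theorem and (a) give $\|\widetilde\Pi-\Pi\|\lesssim\rho/\sqrt m$. From $\widetilde M-M=D\widetilde\Pi+(\Sigma-I)(\widetilde\Pi-\Pi)$ we obtain
$$\|\widetilde M-M\|\lesssim\sqrt m\rho,\qquad \|\widetilde M-M\|_{\rm row}\lesssim\rho.$$

Let $A=\widetilde B(\widetilde B^\top\widetilde B)^{-1}$, which has norm $O(m^{-1/2})$. Then
$$\widetilde B=(\widetilde M-M)A+B_*(B_*^\top A),\qquad A^\top MA=I+\widetilde O(\rho/\sqrt m).$$
So $B_*^\top A$ is within $\widetilde O(\rho/\sqrt m)$ of an orthogonal matrix. Rotating $B_*$ by that matrix gives both bounds on $\widetilde B-B_*$. Those bounds in turn imply
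$$\|\widetilde M-M\|_\infty+\|(I-\widetilde\Pi)B_*\|_{\rm row}\lesssim\rho/\sqrt m,\qquad \|\widetilde\Pi-\Pi\|_{\rm row}\lesssim\rho/m.\tag{25}$$
For the last inequality, write $\widetilde\Pi=\widetilde BA^\top$ and use $\|A-B_*(B_*^\top B_*)^{-1}\|\lesssim\rho/m$.

The bound on $\|\widetilde\tau-\tau\|_\infty$ follows from (25). The true $R$ is feasible in the program defining $\widetilde R$, with objective value $\widetilde O(\rho)$. The triangle inequality then gives both bounds on $\widetilde R-R$.

**Step 4.** It remains to bound $\|\widetilde\tau-\tau\|$. Put $N=(\Sigma-I)(I-\Pi)$. Since $\widetilde\Pi$ commutes with $M+N+D$,
$$\widetilde M-M=(D+N)\widetilde\Pi+\widetilde\Pi(D+N)(I-\widetilde\Pi)-(I-\widetilde\Pi)M(I-\widetilde\Pi).$$
Using $\|N\widetilde\Pi\|\lesssim\rho/\sqrt m$ and (25), we obtain
$$\widetilde M_{jj}-M_{jj}=2(D\Pi)_{jj}-(\Pi D\Pi)_{jj}+\widetilde O(\rho/m).$$
The columns of $\Pi$ have norm $O(m^{-1/2})$. By (23) and (24), the linearized versions of the first two terms have second moments $O(1/n)$. Their Taylor remainders are $\widetilde O(d/n)$. Summing over $j$ and applying Markov's inequality gives $\sum_j(\widetilde M_{jj}-M_{jj})^2\lesssim\rho^2$ with probability tending to one. ∎
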